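\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{fullpage}
\newcommand{\pow}{\operatorname{pow}}
\newcommand{\pen}{\operatorname{pen}}

\begin{document}

\title{On Online Wireless Scheduling with Irrevocable Power Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper treats the online version of scheduling with power control in the directed SINR model. Communication requests arrive one at a time, and each must get a time slot and a transmission power, neither of which can be changed later. For fading metrics (such as the plane with path loss exponent $\alpha>2$), unrestricted powers and no ambient noise, a deterministic algorithm is given that schedules $n$ requests within a factor $O(\log n)$ of the offline optimum with power control. Earlier online guarantees depend on the ratio of the link lengths, and powers chosen from the link length alone can lose a factor $\Omega(n)$. The bound is optimal: on the real line every online algorithm loses a factor $\Omega(\log n)$, even if it is randomized and may readjust the powers. Noise can be allowed if lower and upper bounds on the link lengths are known beforehand.
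\end{abstract}

\section{Introduction}

Transmissions that share a wireless channel disturb each other, so they have to be spread over several time slots. In the \emph{SINR model} a transmission succeeds when its signal is sufficiently stronger than the sum of all other signals at its receiver. The number of slots needed then depends heavily on the transmission powers. In \emph{scheduling with power control}, or \emph{PC-scheduling}, one is given $n$ sender-receiver pairs, called links, and chooses a power and a slot for each, using as few slots as possible. We consider the directed model, where only the senders transmit.

Good powers are tuned to the whole set of links. In Kesselheim's construction~\cite{kess1}, for example, the power of a link is computed from the powers of all longer links in its slot. This is unsuitable for a growing network, where one new link could force all the others to change their settings. The usual remedy is an \emph{oblivious} assignment, such as the mean power, in which the power is a function of the link length. However, every oblivious assignment loses a factor $\Omega(n)$ on some instance~\cite{oblivious}.

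An oblivious assignment gives up two things: it never revises a power, and it ignores the links that are already present. Only the first is required in a growing network. This leads to the \emph{online} problem, in which links arrive one at a time and each receives its final slot and power on arrival. We determine the cost of this requirement up to a constant factor.

\textit{Related Work.}
Let $\Lambda$ be the ratio of the largest to the smallest link length. In fading metrics the mean power gives offline approximation factors $O(\log^2 n\log\log\Lambda)$~\cite{tonoyan} and $O(\log n\log\log\Lambda)$~\cite{halldorsson}, and other oblivious assignments give $O(\log\log\Lambda)$~\cite{price}. With powers that depend on the whole instance, factors $O(\log n)$~\cite{kess1,kess2} and $O(\log^*\Lambda)$~\cite{graphs} are known.

For the online problem, Halld\'orsson~\cite{halldorsson} gave an $O(\log\Lambda)$-competitive algorithm, and Erlebach and Grant~\cite{erlebach} proved that deterministic algorithms cannot do better in terms of $\Lambda$. Halld\'orsson and Tonoyan~\cite{sketches} combined their conflict graphs with Irani's analysis of first-fit coloring~\cite{irani}. They obtain the ratio $O(\log n\log\log\Lambda)$ with oblivious powers, and $O(\log n\log^*\Lambda)$ if the powers may be readjusted after each arrival. We know of no earlier ratio for irrevocable powers that is sublinear in $n$ and independent of $\Lambda$. Online selection of links, as opposed to scheduling all of them, is studied in~\cite{onlinecap}.

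\textit{About This Paper.}
We give a deterministic $O(\log n)$-competitive algorithm with irrevocable powers, for directed links in fading metrics. We also prove a matching lower bound on the line, which allows randomization and readjustment of powers. Thus, in Euclidean fading metrics, committing to the powers does not affect the order of the optimal competitive ratio. Powers are unrestricted throughout, and noise is zero until Section~\ref{S:noise}.

The plan has two stages, as in~\cite{tonoyan}. We show that certain \emph{tame} sequences of links can be scheduled online in a constant number of slots, and then split an arbitrary input into tame sequences by first-fit. In the first stage, a link arriving next to a cluster of much shorter links uses up some of the slack in the powers already fixed. We distribute such links over the slots so that these losses cancel. In the second stage, the usual counting for first-fit is off by a factor $\log\log n$, and a weighted count removes it.

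Two ingredients are taken from~\cite{price,graphs}: power exponents exceeding the doubling dimension, and exclusion zones that widen with the ratio of the link lengths. Lemma~\ref{L:balance} is a standard greedy vector balancing step.

\section{Problem Formulation and Preliminaries}

\subsection{SINR Constraint and Online Scheduling}

Let $L$ be a set of $n\geq2$ links in a metric space with distance $d$. A link $v$ has two \emph{nodes}, the sender $s_v$ and the receiver $r_v$, and has length $l_v=d(s_v,r_v)>0$. We write $d_{wv}=d(s_w,r_v)$. In expressions such as $d(y,v)$ and $d(v,w)$ a link stands for the set of its two nodes, and the smallest distance is meant. The closed ball with center $y$ and radius $r$ is $B(y,r)$. Logarithms are binary.

Given powers $P_v>0$, a set $S$ is \emph{SINR-feasible} if every $v\in S$ satisfies
\[
\frac{P_v}{l_v^\alpha}\geq\beta\Big(\sum_{w\in S\setminus\{v\}}\frac{P_w}{d_{wv}^\alpha}+N\Big).
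\]
Here $\alpha$ is the path loss exponent, $\beta\geq1$ is the threshold, and $N$ is the noise. For now $N=0$. Throughout, $k$ is the least number of feasible sets (\emph{slots}) into which $L$ can be split, over all choices of powers.

An online algorithm receives the links in an arbitrary order and does not know $n$. It fixes the slot and the power of each link before it sees the next one, and it keeps all slots feasible. Its \emph{competitive ratio} is the worst-case ratio of the (expected) number of slots used to $k$.

\subsection{Fading Metrics}

We assume that there are constants $C_0$ and $0\leq m<\alpha$ such that, for $r'\leq r$, a ball of radius $r$ contains at most $C_0(r/r')^m$ points at mutual distance at least $r'$. Such a metric is called \emph{fading}. An example is $\mathbb R^m$ with $\alpha>m$. In a fading metric any subset of a ball of radius $r$ is covered by $O((r/r')^m)$ balls of radius $r'$ centered in the subset. Hidden constants may depend on $\alpha,\beta,m$ and $C_0$.

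\subsection{Separated Sets of Links}

A set $S$ with given powers is a \emph{$b$-signal} set if $\sum_{w\in S\setminus\{v\}}P_w/d_{wv}^\alpha\leq P_v/(b\,l_v^\alpha)$ for all $v\in S$.

\begin{theorem}\label{T:strength}\cite{hallwat}
For $b'>b$, every $b$-signal set can be split into at most $\lceil2b'/b\rceil^2$ sets that are $b'$-signal under the same powers.
\end{theorem}

Links $v,w$ are \emph{$Q$-separated} if $d(v,w)>Q\min\{l_v,l_w\}$. A set is $Q$-separated if all its pairs are. The next two lemmas contain all that we need about the optimum. The second follows an argument of~\cite{halldorsson}.

\begin{lemma}\label{L:sep}
Let $Q\geq1$ be a constant.

(a) $L$ can be split into $O(k)$ $Q$-separated sets.

(b) Only $O(k)$ links of length at least $r/Q$ have a node in a given ball of radius $r$.
\end{lemma}
\begin{proof}
By Theorem~\ref{T:strength}, $L$ splits into $O(k)$ sets that are $(Q+3)^\alpha$-signal. For $v,w$ in one such set, multiplying their two constraints gives $d_{vw}d_{wv}\geq(Q+3)^2l_vl_w$. If $l_w\leq l_v$ and $d(v,w)\leq Ql_w$, then one of $d_{vw},d_{wv}$ is at most $(Q+1)l_w$ and the other is at most $(Q+2)l_v$, a contradiction. This proves (a). For (b), note that a $2Q$-separated set contains at most one such link. \qed
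\end{proof}

\begin{lemma}\label{L:loglog}
Let $q,c>0$ be constants, $H\geq1$, and $v\in L$. Then $O(k\log\log4H)$ links $u$ satisfy $l_u\geq l_v$ and $d(u,v)\leq q\min\{\sqrt{l_ul_v},H^cl_v\}$.
\end{lemma}
\begin{proof}
Assume $l_v=1$. The links with $l_u\geq H^c$ have a node within $qH^c+1$ of $s_v$. The others fall into $O(\log\log4H)$ groups with $2^{2^i-1}\leq l_u<2^{2^{i+1}-1}$, $i\geq0$, and those of group $i$ have a node within $q2^{2^i}+1$ of $s_v$. Apply Lemma~\ref{L:sep}(b) in each case. \qed
\end{proof}

\section{Scheduling Tame Sequences}\label{S:tame}

We use the constants
\[
\varepsilon=\frac{1-m/\alpha}{4},\quad \tau=1-2\varepsilon,\quad \gamma=\alpha\varepsilon,\quad c=\frac2\gamma,\quad p=\Big\lceil\frac1\varepsilon\Big\rceil+1,\quad \kappa=\frac\varepsilon p,\quad \delta=\kappa^2 .
\]
They satisfy $\alpha(\tau-\varepsilon)=m+\gamma$ and $\alpha(1-\tau-\varepsilon)=\gamma$. One more constant $q\geq1000$ is fixed in Theorem~\ref{T:tame}. In this section the hidden constants do not depend on $q$.

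\subsection{Tame Sequences}

Let $S$ be a sequence of links and let $X$ be the set of their nodes. Nodes are ordered by age, a sender being older than its receiver. For $u\in S$, the \emph{ring $i$} of $u$ consists of the links $w\in S\setminus\{u\}$ with $\lfloor\log d(w,u)\rfloor=i$. Let $\nu_u$ be one plus the number of rings of $u$ that contain a link within distance $l_u$ of $u$.

A \emph{gap} for a new link $v$ consists of a node $z\in X$ and an interval $J=[t_1,t_2]$ with these properties:
\begin{itemize}
\item Each node of $X$ is either \emph{inner}, at distance less than $2^{t_1-2}$ from $z$, or \emph{outer}, at distance more than $2^{t_2+2}$ from $z$. The oldest inner node is $z$.
\item $d(z,v)<l_v$, and the interval $I=[\log d(z,v),\log l_v]$ satisfies $I\subseteq J$ and $|I|\leq\delta|J|$.
\end{itemize}
We say that $v$ \emph{fits} $S$ if the following three conditions hold.
\begin{itemize}
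\item[(A)] $v$ is $q$-separated from every link of $S$.
\item[(B)] $d(u,v)>q\min\{\sqrt{l_ul_v},\ \nu_u^cl_v\}$ for every $u\in S$ with $l_u\geq l_v$.
\item[(C)] Either $d(v,X)\geq l_v/4$, or there is a gap for $v$.
\end{itemize}
A sequence is \emph{tame} if each of its links fits the preceding ones. Without the second term of the minimum, (B) would be the bidirectional mean power independence of~\cite{tonoyan}.

Suppose $v$ fits $S$, $d(v,X)<l_v/4$, and $(z,J)$ is a gap. Outer nodes are more than $2l_v$ away from $v$, and inner nodes are within $d(z,v)/4$ of $z$. Hence
\begin{equation}\label{E:inner}
\tfrac34d(z,v)\leq d(y,v)\leq\tfrac54d(z,v)\ \text{ for every inner }y,\qquad d(z,v)<l_v/3 .
\end{equation}
In particular, the node of $v$ farther from $z$ is more than $l_v/2$ away from $X$. Moreover,
\begin{equation}\label{E:nolong}
\text{no link of $S$ of length at least $2^{t_1}$ has an inner node.}
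\end{equation}
Indeed, the other node of such a link would be outer. The link would then be longer than $v$ and within distance $l_v$ of it, contrary to (A).

\subsection{The Algorithm}

For each of $p$ slots the algorithm maintains a function $M(y,t)$, which limits the total power of the senders within distance $2^t$ of a point $y$. Initially $M(y,t)=2^{\alpha\tau t}$. To serve a link, $M$ must stay constant as one zooms in on its sender, and $2^{-\alpha t}M$ must stay constant as one zooms in on its receiver. If earlier links lie near one of these nodes, the change in $M$ has to be compensated at other scales, so that their powers remain valid. A gap provides the room for this.

Let $\mathcal K$ be the convex set of vectors in $\mathbb R^p$ with coordinate sum $0$ and Euclidean norm at most $\kappa$. Let $e_a$ be the vector with $1$ in coordinate $a$ and $-1/(p-1)$ elsewhere. For a node $x$ put $\theta_x=-\tau$ if $x$ is a sender, and $\theta_x=1-\tau$ if it is a receiver.

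\begin{lemma}\label{L:balance}
Let $\sigma\in\mathcal K$, $\theta\in\{-\tau,1-\tau\}$ and $0\leq\xi\leq\delta$. If $a$ maximizes $\theta\sigma_a$, then $(\sigma-\xi\theta e_a)/(1-\xi)\in\mathcal K$.
\end{lemma}
\begin{proof}
If a vector $x$ has coordinate sum $0$ and largest coordinate $b$, then summing $(b-x_i)(x_i+(p-1)b)\geq0$ over $i$ gives $\|x\|\leq pb$. As $2\varepsilon\leq|\theta|\leq1$, we get $\theta\langle\sigma,e_a\rangle\geq\theta\sigma_a\geq2\kappa\|\sigma\|$. Also $\|e_a\|^2\leq2$. Thus
\[
\|\sigma-\xi\theta e_a\|^2\leq\|\sigma\|^2-4\xi\kappa\|\sigma\|+2\xi^2 .
\]
The right side is convex in $\|\sigma\|$. Since $\xi\leq\kappa^2$ and $\kappa\leq1/20$, it is at most $\kappa^2(1-\xi)^2$ both for $\|\sigma\|=0$ and for $\|\sigma\|=\kappa$. \qed
\end{proof}

Each node $z$ carries a continuous piecewise linear function $\psi_z:\mathbb R\to\mathbb R^p$. For a point $y$ and a real $t$ define
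\[
F(y,t)=(\tau t,\dots,\tau t)+\sum_z\psi_z\big(\max\{t,\log d(y,z)\}\big).
\]

\begin{algorithm}
\caption{Scheduling a tame sequence online.}\label{A:tame}
On arrival of a link $v$, with $X$ the set of earlier nodes:
\begin{enumerate}
\item If $d(v,X)\geq l_v/4$, let $a=1$.
\item Otherwise take a gap $(z,J)$ for $v$, and let $x$ be the node of $v$ nearer to $z$. Let $\sigma$ be the average of $\psi_z'$ over $J$, and let $\xi=|I|/|J|$. Choose $a$ maximizing $\theta_x\sigma_a$. Redefine $\psi_z$ inside $J$ to have slope $\theta_xe_a$ on $I$ and slope $(\sigma-\xi\theta_xe_a)/(1-\xi)$ on $J\setminus I$. Its values at the ends of $J$ do not change.
\item For each node $x$ of $v$, let $h_x=\log\min\{d(x,X),l_v\}-2$ and $\psi_x(t)=\theta_x\min\{0,t-h_x\}\,e_a$.
\item Put $v$ in slot $a(v)=a$ with power $P_v=2^{\alpha F_a(s_v,\log l_v)}$.
\end{enumerate}
\end{algorithm}

\subsection{Feasibility of the Slots}

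Let $S$ be a tame sequence, and consider $F$ after all of $S$ has been processed. Fix a slot $a$ and put
\[
M(y,t)=2^{\alpha F_a(y,t)},\qquad \lambda(y,t)=2^{-\alpha t}M(y,t).
\]
Call a scale $t$ \emph{exceptional} for $y$ if, for some $u\in S$, it lies in the (possibly empty) interval
\[
E(y,u)=\{t:\ \log d(y,u)-1\leq t\leq\log l_u\}.
\]

\begin{lemma}\label{L:field}
(a) $M(y,t)$ is nondecreasing and $\lambda(y,t)$ is nonincreasing in $t$. Over an interval of length $g$ with no exceptional scale in its interior, $M$ grows by a factor of at least $2^{(m+\gamma)g}$ and $\lambda$ drops by a factor of at least $2^{\gamma g}$.

(b) If $|t-t'|=O(1)$ and $d(y,y')=O(2^t)$, then $M(y',t')=\Theta(M(y,t))$.

(c) If $v$ is in slot $a$, then $P_v=O(M(s_v,t))$ and $\lambda(r_v,t)=O(P_v/l_v^\alpha)$ for all $t$.
\end{lemma}
\begin{proof}
Let $D_z$ be the distance from $z$ to the nearest older node, with $D_z=\infty$ for the first node. The algorithm maintains two invariants.
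\begin{itemize}
\item[(I1)] $\psi_z(t)=0$ whenever $2^t\geq D_z/4$.
\item[(I2)] For almost every $t$, either $\psi_z'(t)\in\mathcal K$, or $\psi'_z(t)=\theta_xe_{a(u)}$ for a node $x$ of a link $u$ with $d(x,z)\leq2^t\leq l_u$.
\end{itemize}
Step 3 clearly respects both. Step 2 preserves (I1), because every node older than $z$ is outer. Before step 2, the second alternative of (I2) cannot occur on $J$, by (\ref{E:nolong}). Hence $\sigma\in\mathcal K$, and Lemma~\ref{L:balance} shows that (I2) is preserved.

(a) At most one node $z$ satisfies $d(y,z)\leq2^t<D_z/4$, since two such nodes would be too close for the younger one. By (I1), the slope of $F_a(y,\cdot)$ at $t$ is $\tau$, plus coordinate $a$ of $\psi_z'(t)$ if such a $z$ exists. By (I2), this slope lies in $[\tau-\varepsilon,\tau+\varepsilon]$, unless it is $0$ or $1$ and $t$ is exceptional. This gives (a).

(b) By (a), it suffices to treat $t=t'$ and $d(y,y')\leq2^t$. Compare the terms of a node $z$ in $F_a(y,t)$ and $F_a(y',t)$, and let the smaller of the two arguments of $\psi_z$ lie in $[t+i,t+i+1)$, where $i\geq0$ is an integer. The arguments differ by at most $2^{1-i}$, and the coordinates of $\psi_z$ are $1$-Lipschitz. Both terms vanish unless $D_z>2^{t+i+2}$. For a fixed $i$, the nodes with this property lie in $B(y,2^{t+i+2})$ and are more than $2^{t+i+2}$ apart, so there are $O(1)$ of them. Summing over $i$ gives $|F_a(y,t)-F_a(y',t)|=O(1)$.

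(c) Let $x$ be a node of $v$. Just after $v$ is processed, $F_a(x,\cdot)$ has slope $\tau+\theta_x$ below $h_x$. It also has this slope on $I$ if $x$ is the node used in step 2. By (\ref{E:inner}), this covers all of $(-\infty,\log l_v]$ except for a set of measure at most $4$.

Later links do not change $F(x,t)$ for $t\leq\log l_v$. For step 3 this follows from (I1). Step 2 changes $F(x,t)$ only if $x$ is inner and $t\in J$, and then $t>\log l_v$ by (\ref{E:nolong}). The slope $\tau+\theta_x$ is $0$ at the sender and $1$ at the receiver, so (c) follows from (a) and (b). \qed
\end{proof}

Condition (B) limits the total effect of the links near a longer link. Put $\eta=q^{-\gamma}\log q$.

\begin{lemma}\label{L:rings}
Let $u\in S$, and let $b_i$ be the largest length of a link in ring $i$ of $u$, or $0$ if the ring is empty. Then $\sum_{i:\,2^{i+1}\leq ql_u}(b_i/2^i)^\gamma=O(\eta)$.
\end{lemma}
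\begin{proof}
By (A), a link $w$ in one of these rings has $l_w<d(w,u)/q<l_u$. So each term is $O(q^{-\gamma})$. We use this bound for the $O(\log q)$ rings with $2^{i+1}>l_u/4$. We also use it for the remaining rings that contain a link older than $u$. There are at most two of these, by (C) and (\ref{E:inner}).

Order the other nonempty rings by the arrival of their first link. Each link $w$ of the $j$-th ring arrived when $\nu_u\geq j$. By (B),
\[
\frac{l_w}{d(w,u)}\leq\max\Big\{\frac{d(w,u)}{q^2l_u},\ \frac1{qj^c}\Big\}.
\]
The $\gamma$-th powers of the first bound form a geometric series over the rings. Those of the second sum to $q^{-\gamma}\sum_jj^{-2}$. \qed
\end{proof}

\begin{theorem}\label{T:tame}
If $q$ is a sufficiently large constant, then Algorithm~\ref{A:tame} schedules every tame sequence in a fading metric into $p$ slots, each of which is a $2\beta$-signal set.
\end{theorem}
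\begin{proof}
For a set $Z$ of points, let $\pow(Z)$ be the total power of the senders of slot $a$ in $Z$. Define
\[
A=\sup_{y,t}\frac{\pow(B(y,2^t))}{M(y,t)}.
\]
This is finite by Lemma~\ref{L:field}(b),(c). We first show that $A=O(1)$ and then bound the interference.

\emph{Balls containing only short links.} Suppose $g\geq0$ and no link longer than $2^{t-g}$ has a node in $B(y,2^{t+2})$. Then no scale in $(t-g,t)$ is exceptional for a point of $B(y,2^t)$. Cover this ball by $O(2^{mg})$ balls $B(y',2^{t-g})$ centered in it. By Lemma~\ref{L:field}(a),(b), each center has $M(y',t-g)=O(2^{-(m+\gamma)g})M(y,t)$. Hence
\begin{equation}\label{E:void}
\pow(B(y,2^t))=O(A2^{-\gamma g})\,M(y,t).
\end{equation}

\emph{The surroundings of a link.} For a node $x$ of $u\in S$ and an integer $i$, let $Z(x,i)$ be the set of points $y$ with $2^i\leq d(y,x)=d(y,u)<2^{i+1}$. Suppose $2^{i+2}\leq ql_u$, and cover $Z(x,i)$ by $O(1)$ balls $B(y,2^{i-4})$ centered in it. By (A), a link with a node in $B(y,2^{i-2})$ is shorter than $2^{i+2}/q$, so it lies in ring $i-1$, $i$ or $i+1$ of $u$. Applying (\ref{E:void}) to these balls, and then Lemma~\ref{L:rings}, we get
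\begin{equation}\label{E:around}
\sum_{i:\,2^{i+2}\leq ql_u}\frac{\pow(Z(x,i))}{M(x,i)}=O(A\eta).
\end{equation}

\emph{The bound on $A$.} Consider any $y$ and $t$. If (\ref{E:void}) applies with $2^g=\sqrt q$, then $\pow(B(y,2^t))=O(Aq^{-\gamma/2})M(y,t)$. Otherwise some link $u$ has $l_u>2^t/\sqrt q$ and $d(y,u)\leq2^{t+2}$. Every sender in $B(y,2^t)$ other than $s_u$ then lies in a set $Z(x,i)$ of $u$ with $2^i\leq5\cdot2^t$ and $d(x,y)\leq6\cdot2^t$. For these sets $2^{i+2}\leq ql_u$ and $M(x,i)=O(M(y,t))$. The sender $s_u$, if it is counted, contributes $O(M(y,t))$ by Lemma~\ref{L:field}(b),(c). Altogether
\[
A\leq O(1)+O(q^{-\gamma/2}+\eta)A ,
\]
so $A=O(1)$ when $q$ is large.

\emph{The interference.} Let $v$ be in slot $a$, and put $y=r_v$ and $\lambda_v=P_v/l_v^\alpha$. For another link $w$ of the slot write $d(s_w,y)=2^t$ and call $t$ the scale of $w$. Lemma~\ref{L:field}(a),(b) gives
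\begin{equation}\label{E:single}
\frac{P_w}{2^{\alpha t}}=O(\lambda(y,t))\,\frac{P_w}{M(x,i)}\qquad\text{if }s_w\in Z(x,i)\text{ and }d(s_w,x)\leq3\cdot2^t .
\end{equation}
Apply this with $x$ a node of $v$. By (\ref{E:around}) and Lemma~\ref{L:field}(c), the senders within distance $ql_v/4$ of $v$ cause total interference $O(\eta\lambda_v)$. All other links have scale greater than $\log l_v+\log q-2$.

If $E(y,u)$ and $E(y,u')$ are nonempty, $u\neq u'$ and $l_u\leq l_{u'}$, then $d(y,u')>(q-2)l_u$ by (A). So the nonempty intervals $E(y,u)$ are at distance at least $\log q-2$ from each other, and the lowest one is $E(y,v)=(-\infty,\log l_v]$. Cut the non-exceptional stretches into pieces of length between $1$ and $2$. Call these pieces, and the nonempty intervals $E(y,u)$ with $u\neq v$, \emph{blocks}.

The links whose scale lies in a block with left end $t_0$ cause interference $O(\lambda(y,t_0))$. For a piece this follows from $A=O(1)$. In a block $E(y,u)$, the link $u$ is handled by Lemma~\ref{L:field}(b),(c). Every other link $w$ of the block has $d(s_w,u)\leq3\cdot2^t\leq3l_u$, so (\ref{E:single}) and (\ref{E:around}) apply.

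The blocks that matter have $t_0\geq\log l_v+\log q-4$, where $\lambda(y,t_0)=O(q^{-\gamma}\lambda_v)$. Among any two consecutive blocks one is a piece, across which $\lambda$ drops by a factor of at least $2^\gamma$. The contributions of the blocks therefore sum to $O(q^{-\gamma}\lambda_v)$. The total interference is $O(\eta\lambda_v)$, which is at most $\lambda_v/(2\beta)$ when $q$ is large. \qed
\end{proof}

From now on $q$ is fixed, and hidden constants may depend on it.

\section{How Good Can an Online Algorithm Be?}

Before turning to arbitrary inputs we show that a factor $\log n$ is unavoidable. For deterministic algorithms a bound of this kind is due to~\cite{erlebach}. The construction below is a geometric version of the classical lower bound for coloring trees online~\cite{gyarfas}, randomized as in~\cite{albers}.

\begin{theorem}\label{T:lower}
Let $\alpha>1$. For every $h\geq1$ there is a random sequence of at most $12^h$ links on the real line which always has $k=O(1)$, and on which every online algorithm uses at least $h$ slots with probability at least $1/2$. This holds even if the algorithm may change the powers at any time.
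\end{theorem}
\begin{proof}
Let $Q=q\cdot12^{ch}$. We define random procedures $G_0,\dots,G_h$. Each places links in a given interval $W$, marks some of them as \emph{roots}, and returns an \emph{exit} interval $W'\subseteq W$. They have three properties.
\begin{itemize}
\item[(i)] Every link $w$ has $d(w,W')>Q|W'|$.
\item[(ii)] If $w$ is a root, then $W'\subseteq B(s_w,l_w/2)$. Otherwise $d(w,W')>Ql_w$.
\item[(iii)] Each non-root has one \emph{parent}, which is a later link. Two links are $Q$-separated unless one is the parent of the other.
\end{itemize}
Running one such procedure in the exit of another, and keeping the roots of both, preserves these properties. The procedure $G_0$ places nothing and returns $W$.

The procedure $G_{j+1}$ consists of six \emph{trials}, each run in the exit of the previous one. A trial first runs $G_j$; choose coordinates so that its exit is $[0,1]$. It then runs a second copy of $G_j$ in $[0,\zeta]$, where $\zeta=1/(8Q)$, and flips a coin. On heads the trial ends, with the exit of the second copy. On tails it adds a link $v$ with $s_v=1$ and with $r_v$ in the exit of the second copy. The roots of the second copy stop being roots and get the parent $v$, the link $v$ becomes a root, and the exit is $[3/4,3/4+\zeta]$. In both cases (i)--(iii) hold. By induction $G_j$ places at most $6(12^j-1)/11$ links.

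If $v$ is the parent of $w$, then $d_{wv}\leq l_w/2$ and $d_{vw}<2l_v$. Two links of a feasible set satisfy $d_{vw}d_{wv}\geq l_vl_w$, so $v$ and $w$ never share a slot.

Fix a deterministic algorithm. We claim that, whatever has happened before, the roots of $G_j$ occupy at least $j$ slots with probability at least $1/2$. In a trial of $G_{j+1}$, both copies achieve this with probability at least $1/4$. If their roots together occupy more than $j$ slots, then heads leaves roots in $j+1$ slots. Otherwise they occupy the same $j$ slots, and tails does so. Hence one of the six trials succeeds with probability at least $1-(7/8)^6>1/2$. This proves the claim, and averaging extends it to randomized algorithms.

Finally, the parent relation is a forest, so the links of $G_h$ split into two $Q$-separated sets. Listed by nonincreasing length, each is tame, because $Q\geq q\nu_u^c$ for all $u$. By Theorem~\ref{T:tame}, $k\leq2p$. \qed
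\end{proof}

\section{Splitting $L$ into Tame Sequences}\label{S:split}

\emph{First-fit} keeps sequences $S_1,S_2,\dots$, initially empty, and appends each arriving link $v$ to the first one that it fits. Denote the index of that sequence by $j(v)$. We show that $j(v)=O(k\log n)$ for all $v$.

In this section $S_j$ denotes the final sequence, and $\nu_u$ the final value of this quantity in $S_{j(u)}$. For distinct links $u$ and $v$ we say that
\begin{itemize}
\item $u$ is \emph{close} to $v$ if $l_u>l_v/q$ and $d(u,v)\leq ql_v$;
\item $u$ \emph{covers} $v$ if $l_u\geq l_v$ and $d(u,v)\leq q\min\{\sqrt{l_ul_v},\ \nu_u^cl_v\}$.
\end{itemize}
By Lemma~\ref{L:sep}(b), $O(k)$ links are close to $v$. By Lemma~\ref{L:loglog},
\begin{equation}\label{E:covers}
\text{$O(k\log\log4H)$ links $u$ with $\nu_u\leq H$ cover $v$.}
\end{equation}
Let $R_j$ be the set of links $v$ with $j(v)>j$ such that no link of $S_j$ is close to $v$ or covers $v$. The rejections of these links by $S_j$ will be charged to nodes of $S_j$.

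\subsection{Charging Links to Nodes}

An assignment of point sets $Y(v)$ to links is \emph{$b$-sparse} if, for every $r>0$, each ball of radius $r$ meets $Y(v)$ for at most $b$ links with $l_v\geq r/2$. In particular, each point lies in at most $b$ of the sets.

Let $R$ be a $1000$-separated set of links. Go through $R$ by nondecreasing length, and define the \emph{territory} $T(v)$ as the union of $B(s_v,8l_v)$ and all previously defined territories that meet this ball. Then
\begin{equation}\label{E:terr}
\begin{gathered}
T(v)\subseteq B(s_v,9l_v),\ \text{ and if $w$ precedes $v$ and $T(w)\cap T(v)\neq\emptyset$,}\\
\text{then $T(w)\subseteq T(v)$ and $18l_w\leq l_v/2$.}
\end{gathered}
\end{equation}
This follows by induction. If $T(w)$ meets $B(s_v,8l_v)$, then $1000l_w<8l_v+9l_w$, so $T(w)$ has diameter at most $18l_w\leq l_v/2$. If $T(w)$ meets $T(v)$ but not this ball, then it lies inside a territory that does meet the ball.

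Let $X$ be a finite set of points, and put $X_v=X\cap T(v)$. Let $R'\subseteq R$ be such that the sets $X_v$, $v\in R'$, are distinct and have at least two points each. The \emph{parts} of $v\in R'$ are the maximal sets $X_w\subsetneq X_v$ with $w\in R'$, together with the singletons of the remaining points of $X_v$. By (\ref{E:terr}), the parts partition $X_v$ and have diameter at most $l_v$. There are at least two of them.

\begin{lemma}\label{L:parts}
Suppose one part of each $v\in R'$ is declared reserved. Then there is a $2$-sparse assignment such that $Y(v)\subseteq B(s_v,3l_v)$, and $Y(v)$ consists of one point from each unreserved part of $v$ that comes within distance $l_v$ of $v$.
\end{lemma}
\begin{proof}
Let a singleton be represented by its point, and let $X_v$ have the same representative as the reserved part of $v$. By induction, if the representative of $X_v$ lies in $X_w\subseteq X_v$, then it also represents $X_w$. Let $Y(v)$ consist of the representatives of the parts in question. These lie in $B(s_v,3l_v)$.

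Suppose a ball of radius $r$ contains points $y_i\in Y(v_i)$, $i=1,2,3$, where $r/2\leq l_{v_1}\leq l_{v_2}\leq l_{v_3}$. Then the ball lies in $B(s_{v_i},8l_{v_i})$ for each $i$, so $X_{v_1}\subsetneq X_{v_2}\subsetneq X_{v_3}$. Both $y_2$ and $y_3$ represent $X_{v_1}$, and $y_3$ also represents $X_{v_2}$. So $y_2$ represents $X_{v_2}$ and lies in the reserved part of $v_2$, a contradiction. \qed
\end{proof}

\begin{lemma}\label{L:blame}
For each $j$, every $v\in R_j$ can be given a node $y(v)\in B(s_v,3l_v)$ of a link $w(v)\in S_j$ with $l_{w(v)}\leq l_v/q$, so that the assignment $v\mapsto\{y(v)\}$ is $O(k)$-sparse.
\end{lemma}
\begin{proof}
Let $X$ be the node set of $S_j$, and let $v\in R_j$. When $v$ arrived, (B) held for $S_j$, and (A) held for all links longer than $l_v/q$. So either (A) failed for a link of length at most $l_v/q$, or (C) failed. In both cases some link of $S_j$ is within distance $l_v$ of $v$. This link is not close to $v$, so its length is at most $l_v/q$.

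Split $R_j$ into $O(k)$ sets that are $20q$-separated. Let $R$ be one of them, and form its territories. By the previous paragraph, each $X_v$ has at least two points, one of which is within $l_v$ of $v$.

We claim that at most $1+1/\delta$ links of $R$ have the same set $X_v$. Let $v_1,\dots,v_h$ have the same set $Y$, where $h\geq2$ and the lengths $l_1,\dots,l_h$ increase. Then $Y$ has diameter at most $18l_1\leq l_2/2$ and lies in $B(s_{v_h},3l_h)$. All other points of $X$ are thus more than $5l_h$ away from $Y$. Also, for $i\geq2$ we have $Y\subseteq T(v_{i-1})$, and so
\[
d(y,v_i)>19q\,l_{i-1}\quad\text{for all }y\in Y.
\]
A link violating (A) for $v_i$ would have both nodes in $Y$, hence length at most $18l_1$, and this inequality excludes it. So (C) failed for $v_i$, and some node of $Y$ was present within distance $l_i/4$ of $v_i$.

Let $z$ be the oldest node of $Y$, and let $J=[\log(100l_1),\log l_h]$. Then $d(z,v_i)<l_i$, and the interval $I_i=[\log d(z,v_i),\log l_i]$ lies in $J$. The pair $(z,J)$ meets every requirement of a gap for $v_i$, except possibly $|I_i|\leq\delta|J|$. Hence $|I_i|>\delta|J|$. The intervals $I_2,\dots,I_h$ are disjoint, which proves the claim.

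Thus $R$ splits into $O(1)$ subsets $R'$ with distinct sets $X_v$. For each $v\in R'$, pick a part that comes within $l_v$ of $v$ and reserve a different part. Lemma~\ref{L:parts} supplies a point $y(v)$. Its link is within $3l_v$ of $v$ and is not close to $v$, so it has length at most $l_v/q$. \qed
\end{proof}

\begin{lemma}\label{L:payers}
For each $j$ there is a $2$-sparse assignment on $S_j$ such that $Y(u)\subseteq B(s_u,3l_u)$, $|Y(u)|\geq(\nu_u-1)/2$, and each point of $Y(u)$ is a node of a link of $S_j$ of length at most $3l_u/q$.
\end{lemma}
\begin{proof}
Take $R=R'=S_j$, which is $q$-separated, and let $X$ be its node set. The nodes of $u$ lie in $X_u$ and in no earlier territory. So the sets $X_u$ are distinct, and $\{s_u\}$, $\{r_u\}$ are parts of $u$. Reserve $\{s_u\}$, apply Lemma~\ref{L:parts}, and delete $r_u$ from $Y(u)$.

A part $X_w$ of $u$ has diameter at most $18l_w<18d(w,u)/q$. Therefore $\lfloor\log d(y,u)\rfloor$ takes at most two values on each part. This gives the bound on $|Y(u)|$. The bound on the lengths follows from separation. \qed
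\end{proof}

\subsection{A Weighted Count}

Lemma~\ref{L:blame} gives $|R_j|=O(k|S_j|)$. The counting of~\cite{irani} would finish the proof if each link had only $O(k)$ other rejections, but (\ref{E:covers}) allows $O(k\log\log4n)$. We use the fact that a covering link with large $\nu_u$ is surrounded by many links of its own sequence, which can pay for it.

Put $\Delta_u=\lceil K\log(2\nu_u)\rceil$, where $K$ is a constant multiple of $k$. Group the links covering $v$ according to $2^h\leq\log(2\nu_u)<2^{h+1}$. By (\ref{E:covers}), we can fix $K\geq k$ so that for every $v$
\[
\sum_{u\text{ covers }v}\frac1{\Delta_u}\leq\sum_{h\geq0}\frac{O(k(h+1))}{K2^h}\leq\frac12 .
\]
Call $u$ \emph{active at $j$} if $j(u)<j\leq j(u)+\Delta_u$. In that case let $\phi_j(u)=1-(j-j(u)-1)/\Delta_u$, and otherwise let $\phi_j(u)=0$. For every link $v$ and every $j\geq1$ define a penalty and a weight:
\[
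\pen_j(v)=2\,\big|\{u\text{ close to }v:\ j(u)<j\}\big|+2\sum_{u\text{ covers }v}\phi_j(u),\qquad \omega_j(v)=2^{\rho(j-\pen_j(v))}.
\]
Here $\rho>0$, and $\rho k$ is a small constant to be fixed last. No hidden constant below depends on $\rho$.

From $j$ to $j+1$, the decay of the terms $\phi_j(u)$ lowers the penalty by at most $1$. A link of $S_j$ that is close to $v$ or covers $v$ raises it by at least $2$. Hence
\begin{equation}\label{E:growth}
\omega_{j+1}(v)\leq2^{2\rho}\omega_j(v),\qquad\text{and}\qquad\omega_{j+1}(v)\leq\omega_j(v)\ \text{ if $j<j(v)$ and $v\notin R_j$.}
\end{equation}
Write $\omega(v)=\omega_{j(v)}(v)$. Since $\Delta_u\leq2K\log(2\nu_u)$, for $\rho\leq1/(64K)$ we get
\begin{equation}\label{E:window}
\sum_{j:\ u\text{ active at }j}\omega_j(u)\leq\Delta_u2^{2\rho\Delta_u}\omega(u)=O(k\,\nu_u^{1/8})\,\omega(u).
\end{equation}

The next lemma says that a short link near $v$ weighs about as much as $v$, unless many active links around it do.

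\begin{lemma}\label{L:transfer}
Let $v,w$ be links with $l_w\leq3l_v/q$, and let $y\in B(s_v,3l_v)$ be a node of $w$. For $H\geq1$ and $j\geq1$, let $U$ be the set of links $u$ that are active at $j$ and satisfy $\nu_u>H$, $l_u\leq l_v/q$ and $d(y,u)\leq2ql_u$. If $\rho k$ is a sufficiently small constant, then
\[
\omega_j(v)\leq\log(4H)\Big(\omega_j(w)+\frac1k\sum_{u\in U}\omega_j(u)\Big).
\]
\end{lemma}
\begin{proof}
If $|U|<k$, let $u=w$. Otherwise let $u$ be any of the $k$ longest links of $U$. It suffices to show that $\omega_j(v)\leq\log(4H)\,\omega_j(u)$. For small $\rho k$ this follows from
\[
\pen_j(u)\leq\pen_j(v)+O(k\log\log4H),
\]
which we now prove. Note that $l_u\leq3l_v/q$ and $d(y,u)\leq2ql_u$.

The links close to $u$ contribute $O(k)$ to $\pen_j(u)$. By (\ref{E:covers}), the covering links $u'$ with $\nu_{u'}\leq H$ contribute $O(k\log\log4H)$. By Lemma~\ref{L:sep}(b), those with $l_{u'}<4l_u$ contribute $O(k)$. Let $u'$ be any other link that covers $u$ and is active at $j$. Then
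\[
d(y,u')\leq2ql_u+l_u+q\sqrt{l_ul_{u'}}\leq2ql_{u'} .
\]
There are three cases.
\begin{itemize}
\item If $l_{u'}\leq l_v/q$, then $u'\in U$ and $u'$ is longer than $u$. There are fewer than $k$ such links.
\item If $l_v/q<l_{u'}\leq l_v$, then $d(y,u')\leq2ql_v$. There are $O(k)$ such links by Lemma~\ref{L:sep}(b).
\item If $l_{u'}>l_v$, put $D=q\min\{\sqrt{l_{u'}l_v},\nu_{u'}^cl_v\}\geq ql_v$. We have $d(u',u)\leq\sqrt{3/q}\,D$, $d(u,y)\leq6l_v$ and $d(y,v)\leq3l_v$. Hence $d(u',v)\leq\sqrt{3/q}\,D+10l_v\leq D$. So $u'$ covers $v$ and contributes equally to both penalties. \qed
\end{itemize}
\end{proof}

\begin{theorem}\label{T:split}
First-fit splits $L$ into $O(k\log n)$ tame sequences, for every arrival order.
\end{theorem}
\begin{proof}
Put $\Phi=\sum_u\omega(u)$ and $\Psi=\sum_u\nu_u^{1/2}\omega(u)$, with sums over all links.

We first show that $\Psi=O(\Phi)$. Let $H_0\geq1$ be a constant to be chosen. Take $u\in S_j$ with $\nu_u\geq2$, and let $Y(u)$ be as in Lemma~\ref{L:payers}, so that $|Y(u)|\geq\nu_u/4$. For $y\in Y(u)$ let $w_y\in S_j$ be the link of $y$. Apply Lemma~\ref{L:transfer} to $u$, $w_y$ and $y$ with $H=H_0\nu_u^8$, and let $U_u$ be the union of the resulting sets $U$. Averaging over $y$ and multiplying by $\nu_u^{1/2}$ gives
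\[
\nu_u^{1/2}\omega(u)\leq O(\log4H_0)\sum_{y\in Y(u)}\omega(w_y)+O(1/k)\sum_{u'\in U_u}\nu_{u'}^{1/8}\omega_j(u').
\]
In the last term we used that $\nu_{u'}>H$ implies $\nu_u^{1/2}\log(4H)=O(\nu_{u'}^{1/8})$.

If $u'\in U_u$, then $Y(u)$ meets a ball of radius $2ql_{u'}\leq2l_u$ around a node of $u'$. By sparsity, a link $u'$ belongs to $U_u$ for at most four $u\in S_j$. Also, each node lies in at most two sets $Y(u)$. Sum over $u$ and $j$, use (\ref{E:window}), and add the links with $\nu_u=1$. The result is
\[
\Psi\leq O(\log4H_0)\,\Phi+O(1)\sum_{u':\,\nu_{u'}>H_0}\nu_{u'}^{1/4}\omega(u')\leq O(\log4H_0)\,\Phi+O(H_0^{-1/4})\,\Psi .
\]
A large enough $H_0$ gives $\Psi=O(\Phi)$.

Next, apply Lemma~\ref{L:transfer} with $H=1$ to each $v\in R_j$, taking $w(v)$ and $y(v)$ from Lemma~\ref{L:blame}. By $O(k)$-sparsity, each link serves as $w(v)$ for $O(k)$ links $v\in R_j$, and each link belongs to $O(k)$ of the sets $U$. Therefore
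\[
\sum_{v\in R_j}\omega_j(v)\leq O(k)\sum_{w\in S_j}\omega(w)+O(1)\sum_{u\text{ active at }j}\omega_j(u).
\]
By (\ref{E:window}), the sum of the right side over $j$ is $O(k\Psi)=O(k\Phi)$.

Each link starts with weight $\omega_1(v)=2^\rho\leq2$. By (\ref{E:growth}),
\[
\Phi\leq2n+(2^{2\rho}-1)\sum_j\sum_{v\in R_j}\omega_j(v)\leq2n+O(\rho k)\,\Phi .
\]
Fix $\rho k$ so small that the last term is at most $\Phi/2$. Then $\omega(v)\leq\Phi\leq4n$ for every $v$. Since $\nu_u\leq n$ for all $u$, (\ref{E:covers}) gives $\pen_{j(v)}(v)=O(k\log\log4n)$. Hence
\[
j(v)\leq\frac{\log4n}{\rho}+\pen_{j(v)}(v)=O(k\log n).
\]
\qed
\end{proof}

\section{Scheduling Arbitrary Sequences Online}

The two stages combine as follows.

\begin{algorithm}
\caption{Scheduling arbitrary links online.}\label{A:main}
Keep sequences $S_1,S_2,\dots$, each with its own $p$ slots and its own copy of Algorithm~\ref{A:tame}. On arrival of a link $v$:
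\begin{enumerate}
\item Append $v$ to the first sequence $S_j$ that it fits.
\item Let the $j$-th copy of Algorithm~\ref{A:tame} choose the slot and the power of $v$.
\end{enumerate}
\end{algorithm}

The algorithm needs no knowledge of $n$, $k$ or $\Lambda$. Each arrival takes polynomially many operations on real numbers, since a gap can be found by sorting the distances from each candidate node $z$.

\begin{theorem}\label{T:main}
For directed links in a fading metric, with unrestricted powers and no noise, Algorithm~\ref{A:main} is $O(\log n)$-competitive for PC-scheduling. It is deterministic and never changes a slot or a power.
\end{theorem}
\begin{proof}
Every $S_j$ is tame, so its $p$ slots are feasible at all times by Theorem~\ref{T:tame}. By Theorem~\ref{T:split}, $O(pk\log n)$ slots are used. \qed
\end{proof}

Together with Theorem~\ref{T:lower} this determines the order of the optimal ratio.

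\begin{corollary}
For directed links in $\mathbb R^m$ with $\alpha>m\geq1$, unrestricted powers and no noise, the optimal competitive ratio of online PC-scheduling is $\Theta(\log n)$. This holds for deterministic and for randomized algorithms, and both with irrevocable and with adjustable powers.
\end{corollary}

\section{Taking the Noise into Account}\label{S:noise}

Offline, noise is overcome by scaling all powers at the end. Online, the scaling factor has to be chosen first. For this it suffices to know some bounds on the link lengths, however crude.

\begin{theorem}
In the setting of Theorem~\ref{T:main}, let $N>0$, and suppose that numbers with $0<l_{\min}\leq l_v\leq l_{\max}$ for all $v$ are known in advance. Then there is a deterministic $O(\log n)$-competitive algorithm with irrevocable powers. Its ratio does not depend on $N$, $l_{\min}$ or $l_{\max}$.
\end{theorem}
\begin{proof}
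A gap remains a gap if $J$ is shrunk around $I$ to length $|I|/\delta$. Run Algorithm~\ref{A:main} with such gaps. By (A) we have $d(z,v)\geq l_{\min}$, so $|I|\leq\log(l_{\max}/l_{\min})$. Hence all functions $\psi_z$ vanish from
\[
t^*=\log l_{\max}+\delta^{-1}\log(l_{\max}/l_{\min})
\]
onwards. By Lemma~\ref{L:field}(a), every link receives the signal
\[
P_v/l_v^\alpha=\lambda(s_v,\log l_v)\geq\lambda(s_v,t^*)=2^{-\alpha(1-\tau)t^*}.
\]
Multiply all powers by $2\beta N\cdot2^{\alpha(1-\tau)t^*}$. The noise is then at most $1/(2\beta)$ times each signal, and so is the interference, by Theorem~\ref{T:tame}. All slots are thus feasible. Noise does not decrease the optimum, so the ratio remains $O(\log n)$. \qed
\end{proof}

\end{document}
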